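# A short proof of local convergence for gradient descent built on approximate discrete gradients

Claude

*Autonomous unpublished manuscript*

***Abstract*—Moreschini, Mattioni, Monaco and Normand-Cyrot stated that their approximate discrete gradient algorithm converges locally, for every step-size, to a minimum of a smooth objective function at which the Hessian is positive definite. We prove this theorem by expanding one square, without differentiating the iteration map or computing a spectrum. The neighborhood of convergence depends on the step-size, and the Hessian is assumed continuous at the minimum. Two examples show that neither restriction can be removed.**

***Index Terms*—Optimization; Nonlinear Systems; Discrete Gradients; Local Convergence.**

## I. Introduction

Many optimization algorithms are discretizations of the gradient dynamics, and the discretization determines which step-sizes are admissible. Gradient descent requires small steps. Discrete gradient methods decrease the objective function for all steps, but solve a nonlinear equation at each iteration [2].

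Moreschini, Mattioni, Monaco and Normand-Cyrot [1] truncate the discrete gradient at first order, so that each iteration solves only a linear system. Their main result [1, Theorem 3.1] is that the algorithm converges locally to a nondegenerate minimum, whatever the step-size. Their argument bounds the variation of the objective function and then replaces the Hessian by its upper bound. This replacement is not justified for large steps (see Section II).

We know of no later proof written for this theorem. The shortest route through standard results that we know is Ostrowski's theorem on points of attraction [3, Sections 10.1–10.2], of which [4] gives a quantitative form. On that route one differentiates the iteration map at the minimum, computes the spectrum of the derivative, and converts the spectral bound into a bound in norm.

In this note these three steps are replaced by the identity

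$$\|v-Av\|^2=\|v+Av\|^2-4v^\top Av.$$

Take for $A$ the current Hessian times half the step-size, and write the current error as $v+Av$. The next error is then $v-Av$, up to a Taylor remainder, and is therefore shorter. The constant that results is the decay term of [1].

The identity is classical. It shows that the Cayley transform of a positive matrix is a contraction, which is also why Ostrowski's theorem applies here. We borrow it from the analysis of splitting methods by Kellogg [5] and by Lions and Mercier [6], where the same constant appears. The remainder is the usual one from the local analysis of Newton's method. The algorithm itself is a one-stage Rosenbrock method [7], and the nonlinear stability of such methods is studied in [8], [9]. Related optimization schemes are analyzed in [10] (linearized implicit Euler) and [11] (implicit midpoint rule for bilinear games). Our contribution is the direct proof, together with examples that delimit the statement.

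Section II fixes the hypotheses. Section III proves the theorem and then recovers the rate in objective value of [1, Corollary 3.1]. Section IV gives the two examples, and Section V concludes.

*Notation:* $\|\cdot\|$ is the Euclidean norm and $\mathbf B_\epsilon(x)$ is the open ball of center $x$ and radius $\epsilon$. The gradient and Hessian of $S$ are $\nabla S$ and $\nabla^2S$. For symmetric matrices, $B\succeq C$ (resp. $B\succ C$) means that $B-C$ is positive semidefinite (resp. definite).

## II. Recalls and Problem statement

Let $S:\mathbb R^n\to\mathbb R$ be twice differentiable. As in [1], the goal is to compute a point of

$$\mathcal X_\star=\{x\in\mathbb R^n \mid \nabla S(x)=0,\ \nabla^2S(x)\succ0\}\tag{1}$$

from an initial guess in a neighborhood of that point. The function $S$ is called *$\ell$-smooth*, with $\ell>0$, if

$$S(y)\le S(x)+\nabla S(x)^\top(y-x)+\frac\ell2\|y-x\|^2\tag{2}$$

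for all $x,y$. By Taylor's formula, (2) gives $\nabla^2S(x)\preceq\ell I$. We also recall a consequence of the Cauchy–Schwarz inequality: for a symmetric matrix $B$,

$$I\preceq B\preceq bI\quad\Longrightarrow\quad\|v\|\le\|Bv\|\le b\|v\|\ \text{ for all }v.\tag{3}$$

The algorithm of [1], with step-size $\delta>0$, is

$$x_{k+1}=x_k-\delta\Big(I+\frac\delta2\nabla^2S(x_k)\Big)^{-1}\nabla S(x_k).\tag{4}$$

The problem is to show that, for every $\delta>0$, each $x_\star\in\mathcal X_\star$ attracts all initial guesses in some ball $\mathbf B_\epsilon(x_\star)$. All functions in [1] are smooth by a standing convention. From that convention we retain only the continuity of $\nabla^2S$ at $x_\star$.

To see why (2) does not settle the problem, take $n=1$ and $S''(x_k)>0$. Then (2) gives

$$S(x_{k+1})-S(x_k)\le\Big(-t+\frac\ell2t^2\Big)S'(x_k)^2,\qquad t=\frac{\delta}{1+\frac\delta2S''(x_k)}.$$

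The descent inequality [1, Eq. (16)] is obtained by putting $\ell$ in place of $S''(x_k)$. When $\delta\ell>2$ and $S''(x_k)<\ell$, this lowers the coefficient on the right, so the resulting inequality does not follow. We estimate the distance to $x_\star$ instead.

For $0<\mu\le\ell$, the rates will be expressed through

$$\Omega(\mu)=1-\frac{8\delta\mu}{(2+\delta\ell)^2},\tag{5}$$

which lies in $[0,1[$ because $(2+\delta\ell)^2\ge8\delta\ell$.

## III. Main result

The following statement is [1, Theorem 3.1], with a contraction factor added.

*Theorem 3.1:* Let $S$ be $\ell$-smooth and twice differentiable, with $\nabla^2S$ continuous at $x_\star\in\mathcal X_\star$. For every $\delta>0$ there is $\epsilon>0$ such that, for all $x_0\in\mathbf B_\epsilon(x_\star)$, the sequence (4) is well defined and converges to $x_\star$. More precisely, given $\mu>0$ with $\nabla^2S(x_\star)\succ\mu I$ and $q$ with $\sqrt{\Omega(\mu)}<q<1$, one can choose $\epsilon$ so that

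$$\|x_{k+1}-x_\star\|\le q\,\|x_k-x_\star\|\qquad\text{for all }k\ge0.\tag{6}$$

*Proof:* Translate so that $x_\star=0$. As $x\to0$, both $\nabla S(x)$ and $\nabla^2S(x)x$ equal $\nabla^2S(0)x+o(\|x\|)$. Hence

$$r:=\nabla S(x)-\nabla^2S(x)x=o(\|x\|).$$

Take $x$ so close to $0$ that $\nabla^2S(x)\succeq\mu I$. Put $A=\frac\delta2\nabla^2S(x)$ and $v=(I+A)^{-1}x$, which exists since $A\succ0$. Then $\delta\nabla S(x)=2(I+A)Av+\delta r$, so $x$ and its successor $y$ under (4) are

$$x=v+Av,\qquad y=v-Av-\delta(I+A)^{-1}r.\tag{7}$$

By (3), $\|(I+A)^{-1}r\|\le\|r\|$ and $\|x\|\le(1+\frac{\delta\ell}2)\|v\|$. Expanding the square gives

$$\|v-Av\|^2=\|x\|^2-4v^\top Av\le\|x\|^2-2\delta\mu\|v\|^2\le\Omega(\mu)\|x\|^2,$$

and therefore

$$\|y\|\le\sqrt{\Omega(\mu)}\,\|x\|+\delta\|r\|.\tag{8}$$

Since $r=o(\|x\|)$, we have $\|y\|\le q\|x\|$ on some ball $\mathbf B_\epsilon(0)$. This ball is thus mapped into itself, and (6) follows by induction. $\triangleleft$

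This completes the proof of the main theorem. Nothing below is needed for it.

Inequality (8) also provides a radius. If $\nabla^2S$ is $M$-Lipschitz, then $\|r\|\le\frac M2\|x-x_\star\|^2$. One may then take any

$$\epsilon\le\frac{2\big(q-\sqrt{\Omega(\mu)}\big)}{\delta M}$$

such that $\nabla^2S\succeq\mu I$ on $\mathbf B_\epsilon(x_\star)$. If $S$ is a strictly convex quadratic, as in the least squares example of [1], then $r=0$ and convergence is global.

The rate in objective value follows from (7) as well. We take the Polyak–Łojasiewicz (PL) condition [12] in the form used in the proof of [1, Corollary 3.1], namely

$$\|\nabla S(x)\|^2\ge2\lambda\ell\,\big(S(x)-S(x_\star)\big),\qquad0<\lambda\le1.\tag{9}$$

*Corollary 3.1:* Under the hypotheses of Theorem 3.1, assume that (9) holds near $x_\star$. For every $\delta>0$ there is $\epsilon>0$ such that, for all $x_0\in\mathbf B_\epsilon(x_\star)$ and $k\ge1$,

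$$S(x_k)-S(x_\star)\le\Omega(\lambda\ell)^k\big(S(x_0)-S(x_\star)\big).\tag{10}$$

*Proof:* Normalize $x_\star=0$ and $S(0)=0$. All small balls around $0$ are invariant by (6). It therefore suffices to show that $S(y)\le\Omega(\lambda\ell)S(x)$ for small $x$ with successor $y$.

Suppose first that $\lambda<1$. Choose orthonormal coordinates $x^{(i)}$ in which $\nabla^2S(0)=\operatorname{diag}(h_1,\dots,h_n)$, so that

$$S(x)=\frac12\sum_ih_i\big(x^{(i)}\big)^2+o(\|x\|^2).$$

Letting $x\to0$ along the $i$-th axis in (9) gives $h_i^2\ge\lambda\ell h_i$, so $\lambda\ell\le h_i\le\ell$. Since $A\to\frac\delta2\nabla^2S(0)$, (7) gives

$$y^{(i)}=\frac{2-\delta h_i}{2+\delta h_i}\,x^{(i)}+o(\|x\|).$$

As $\|x\|^2=O(S(x))$, it follows that

$$S(y)\le\big(\omega+o(1)\big)S(x),\qquad\omega=\max_i\Big(1-\frac{8\delta h_i}{(2+\delta h_i)^2}\Big).$$

For each $i$, at least one of the inequalities $\lambda\ell\le h_i\le\ell$ is strict. Hence $\omega<\Omega(\lambda\ell)$, which settles this case.

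Suppose now that $\lambda=1$. We show that $S(x)=\frac\ell2\|x\|^2$ near $0$, by a standard perturbation argument in the manner of Ekeland [13]. Choose $\rho>0$ so that (9) holds and $S>0$ on $\mathbf B_{2\rho}(0)\setminus\{0\}$. On this set, $u=\sqrt{2S/\ell}$ satisfies $u(x)\le\|x\|$ by (2) and $\|\nabla u\|\ge1$ by (9).

Assume that $u(x)<\theta\|x\|$ for some $x\in\mathbf B_\rho(0)$ and $\theta\in\,]0,1[$. On the closed ball of center $x$ and radius $\|x\|$, the function $z\mapsto u(z)+\theta\|z-x\|$ is smaller at the center than anywhere on the boundary. It thus has an interior minimizer $z$, and $z\ne0$ because $0$ lies on the boundary. Then $u(w)-u(z)\ge-\theta\|w-z\|$ for all $w$ near $z$. This gives $\|\nabla u(z)\|\le\theta<1$, a contradiction.

Therefore $S(x)=\frac\ell2\|x\|^2$ on $\mathbf B_\rho(0)$. On that ball $y=\frac{2-\delta\ell}{2+\delta\ell}x$, so $S(y)=\Omega(\ell)S(x)$. $\triangleleft$

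## IV. Examples

Both examples are periodic orbits. Let $S:\mathbb R\to\mathbb R$ be even, with $S''>0$. By (4), the successor of $x\ne0$ is $-x$ exactly when

$$D(x):=\frac{S'(x)}x-S''(x)=\frac2\delta.\tag{11}$$

The iteration map is odd, so in that case the iterates alternate between $x$ and $-x$ forever.

### A. The radius must depend on the step-size

The first training example of [1] is

$$S(x)=\log(e^x+1)-\frac x2+\frac{x^2}2=\log\Big(2\cosh\frac x2\Big)+\frac{x^2}2.$$

This function is even, and

$$S''(x)=1+\frac1{4\cosh^2(x/2)}.$$

It is therefore strongly convex and $\frac54$-smooth, with $x_\star=0$. The quotient $S'(x)/x$ is the mean of $S''$ between $0$ and $x$, and $S''$ decreases strictly with $|x|$. Thus $D(x)>0$ for all $x\ne0$.

By (11), every $x_0\ne0$ has period two for the step-size $\delta=2/D(x_0)$. Consequently, no ball serves all step-sizes in Theorem 3.1, and convergence need not be global even under strong convexity. Moreover, $S$ is constant along these orbits, so the strict decrease in [1, Eq. (16)] fails on them.

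For the initial guess $x_0=-0.5$ used in [1], the cycle occurs at $\delta\approx202$. This lies beyond the range $\delta\le10^2$ simulated there.

### B. Continuity of the Hessian cannot be dropped

Define an even function $S$ by $S(0)=S'(0)=0$ and

$$S'(x)=x+\frac{x^2}4\sin\frac1x,\qquad x\ne0.$$

It is twice differentiable, with $S''(0)=1$ and

$$S''(x)=1+\frac x2\sin\frac1x-\frac14\cos\frac1x\in\Big[\frac14,\frac74\Big],\qquad x\ne0.$$

All hypotheses of Theorem 3.1 hold at $x_\star=0$, except the continuity of $S''$. At $x=1/(2\pi j)$, $j=1,2,\dots$, one has $S'(x)=x$ and $S''(x)=\frac34$, so $D(x)=\frac14$. For $\delta=8$, points of period two therefore accumulate at the minimum, and local convergence fails. The hypothesis of twice differentiability in [1, Theorem 3.1] must thus be read together with the smoothness convention of that paper.

## V. Conclusions

Near a minimum at which the Hessian is continuous and positive definite, one step of (4) turns the error $v+Av$ into $v-Av$, up to a remainder of higher order. Comparing the lengths of these two vectors proves local convergence for every step-size. Under the PL condition, the same representation recovers locally the rate stated in [1]. The examples show that the neighborhood cannot in general be chosen independently of the step-size, and that twice differentiability alone is not enough.
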